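# Trading time for accuracy in summarizing temporal networks

Claude

*Autonomous unpublished manuscript*

**Abstract** The recurring activity of a temporal network can be described by cutting its timeline into $k$ segments and representing each segment by one of $h$ summary graphs. Kostakis, Tatti and Gionis introduced this problem and gave a factor-2 approximation whose running time has exponent $2h+O(1)$. We ask how far the exponent and the factor can be improved. Our lower bounds hold for every fixed $h\ge3$. They assume that satisfiability of Boolean formulas with $v$ variables and depth $v^{1/3}$ requires time $2^{(1-o(1))v}$. Under this assumption, no finite approximation factor is achievable in time $O(N^{2h-4-\delta})$ on inputs of size $N$, so the coefficient 2 in the exponent is optimal. The factor is not optimal: we obtain 1.52 with exponent $2h+O(1)$, unconditionally. On the other hand, the assumption implies that every factor below $6/5$ requires a coefficient larger than 2. It also implies that the optimal coefficient for factor $1+\epsilon$ lies between $0.039/\epsilon^2$ and $0.116/\epsilon^2$ for all small $\epsilon$.

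**Keywords** Temporal networks · Segmentation · Approximation algorithms · Fine-grained complexity

## 1 Introduction

Many networks alternate among a few patterns of interaction. A team returns to its favorite lineups, and a communication network returns to its usual traffic. Kostakis et al. (2017) formalized the search for such patterns as the problem Temp-Net-Summ. The timeline is cut into $k$ segments, and each segment pays the distance from its set of edges to the nearest of $h$ summary graphs.

They showed that the problem is NP-hard and gave a factor-2 approximation. Their algorithm takes the summaries from the data, trying all $O(n^{2h})$ ways to pick $h$ intervals among $n$ time points. NP-hardness does not explain this cost. It leaves open whether a summary really needs two freely chosen endpoints, and whether the same time could buy a better factor.

We address both questions. Let $N$ be the input size. The lower bounds below assume a hypothesis on formula satisfiability (Hypothesis 1), and they hold for fixed $h\ge3$ with $k$ part of the input.

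- No algorithm achieves any finite factor in time $O(N^{2h-4-\delta})$, for any $\delta>0$.
- Factor 1.52 is achievable in time $N^{2h+O(1)}$ for every fixed $h$. The main tool is a packing bound for the edge sets of intervals.
- Every factor below $6/5$ requires an exponent that grows faster than $2h$ by a constant factor.
- For factor $1+\epsilon$ and small $\epsilon$, we determine the optimal coefficient of $h$ in the exponent to within a factor of 3.

Section 2 defines the problem and states the results, and Sect. 3 reviews earlier work. The lower bounds are proved in Sect. 4, with one construction deferred to the Appendix. Section 5 gives the algorithm, Sect. 6 compares the bounds, and Sect. 7 lists what remains open.

## 2 Preliminaries and problem definition

### 2.1 Notation

We identify a graph with its edge set. Vertices play no role, so edges may be treated as abstract elements. The distance between two graphs is $d(X,Y)=|X\triangle Y|$. We write $[q]=\{1,\dots,q\}$.

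A *temporal network* $H$ is a sequence of edge sets $E_1,\dots,E_n$. Its size is $N=n+\sum_i|E_i|$. For an interval $I=[a,b]$ of time points, let $U(I)=U[a,b]=\bigcup_{i\in I}E_i$. A *$k$-segmentation* is a partition of $[n]$ into $k$ nonempty intervals, called segments.

### 2.2 Problem definition

**Problem 1** (Temp-Net-Summ) Given $H$, $k$, $h$ and $R$, find a $k$-segmentation $I_1,\dots,I_k$ with segments of length at most $R$, and graphs $C_1,\dots,C_h$, that minimize the score
$$\sum_{i=1}^k\min_{c\in[h]}d(U(I_i),C_c).$$

We write $p(H,k,h)$ for the optimal score. Our algorithm handles any $R$, and our lower bounds hold already for $R=n$. For given summaries, an optimal segmentation can be found in polynomial time by dynamic programming (Kostakis et al. 2017, Proposition 4).

A *formula* is built from literals by binary AND and OR gates. We call a formula on $v$ variables *shallow* if its depth is at most $v^{1/3}$.

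**Hypothesis 1** There is no $\delta>0$ for which satisfiability of shallow formulas can be decided in time $O(2^{(1-\delta)v})$.

Shallow formulas can express all polynomial-size formulas and all bounded fan-in circuits of polylogarithmic depth. Hypothesis 1 therefore follows from the hypothesis NC-SETH of Abboud et al. (2016).

We do not assume the Exponential Time Hypothesis, or its strong version for CNF formulas of bounded width, since both have recently been refuted (see MIT Hardness Group et al. 2026). The new running time $2^{O(m/\sqrt{\log m})}$ for $m$ clauses of bounded width (arXiv:2612.34699) beats exhaustive search only when $m$ is nearly linear in $v$. We know of no algorithm that contradicts Hypothesis 1.

Our reductions are deterministic. They also exclude randomized algorithms if the hypothesis is assumed for those.

### 2.3 Main results

The first result concerns perfect summaries. An algorithm with any finite approximation factor must find a solution of score zero when one exists.

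**Proposition 1** *Assume Hypothesis 1, and fix $h\ge3$ and $\delta>0$. No algorithm decides whether $p(H,k,h)=0$ in time $O(N^{2h-4-\delta})$. Hence no finite approximation factor is achievable in this time.*

To describe the trade-off between time and accuracy we need two functions. Let $b_s$ be the expected absolute value of a sum of $s$ independent uniform signs. For odd $s$ we have $b_{s+1}=b_s$ and $b_{s+2}=b_s(s+2)/(s+1)$, so $b_1=1$, $b_3=3/2$ and $b_5=15/8$.

Let $\psi$ be the piecewise linear function through $(0,0)$ and the points $(s,b_s)$ with $s$ odd. By the recurrence, $\psi$ is increasing and concave, and $\psi(s)\ge b_s$ for every integer $s\ge0$. For real $r\ge2$ define
$$\rho^-(r)=\sup_{t\in\mathbb N,\ t>r}\frac{t-\psi(r)}{t-b_t}.$$

Next, write $r=r_0+2\theta$ with $r_0$ an odd integer and $0\le\theta<1$. Let $P_j(z)=\Pr[\mathrm{Bin}(j,z)>j/2]$, and define
$$\rho^+(r)=1+\sup_{0<z\le1/2}\frac{1-2z}{z}\Big((1-\theta)P_{r_0}(z)+\theta P_{r_0+2}(z)\Big).$$

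**Proposition 2** *Assume Hypothesis 1, and fix $h\ge3$, $r\ge2$ and $1\le\rho<\rho^-(r)$. No factor-$\rho$ approximation algorithm runs in time $O(N^{r(h-2)})$.*

**Proposition 3** *Fix a rational $r\ge2$ and $\rho>\rho^+(r)$. There is a deterministic factor-$\rho$ approximation algorithm with running time $n^{rh}\cdot O(\log^4N)^h\cdot N^{O(1)}$.*

Let $\alpha(\rho)$ be the optimal *exponent per summary*. Formally, it is the infimum of all $a$ for which there is a constant $c$ such that, for every fixed $h$, factor $\rho$ is achievable in time $O(N^{ah+c})$.

**Corollary 1** *Assume Hypothesis 1. Then:*

1. *$\alpha(\rho)=2$ for every $\rho\ge1.52$;*
2. *$\alpha(\rho)>2$ for every $1<\rho<6/5$;*
3. *$0.039/\epsilon^2\le\alpha(1+\epsilon)\le0.116/\epsilon^2$ for all sufficiently small $\epsilon>0$.*

*The upper bounds do not need the hypothesis.*

## 3 Related work

**Recurrent segmentation** Gionis and Mannila (2003) studied segmentations of real-valued sequences with a limited number of levels. Kostakis et al. (2017) introduced Problem 1. Arachchi and Tatti (2022) later studied a variant based on block models, for which they gave NP-hardness results and an iterative heuristic. For Problem 1 we know of no published improvement on the factor-2 algorithm, and of no lower bound on its exponent.

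**Consensus problems** Approximating a Hamming median by the majority of a few samples is a standard technique. Li et al. (2002) used it for Consensus Patterns, and Brejová et al. (2005) sharpened the analysis. Applied directly to Problem 1, it takes $n^{2rh}$ trials for $r$ samples per summary. Proposition 3 halves this exponent and allows fractional $r$.

Boucher et al. (2015) ruled out an efficient approximation scheme for Consensus Patterns unless FPT = W[1]. We borrow their idea of creating a gap from nearly independent strings and the displacement of a random walk.

**Fine-grained hardness** Splitting the variables of a formula into groups and listing their assignments goes back to Williams (2005) and Pătraşcu and Williams (2010). Abboud et al. (2017) derived approximation gaps from communication protocols, and Karthik et al. (2019) extended this approach to many parties. Chen et al. (2019) used interactive proofs to start from assumptions like Hypothesis 1.

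We follow this line of work and add a Reed–Solomon encoding of the assignment. The encoding forces a cheating solution to fail in many positions of almost every test, and its rate gives the explicit trade-off.

## 4 Lower bounds

Both lower bounds pass through an auxiliary problem, which can be simulated with two additional summaries.

### 4.1 An auxiliary problem

A *page* is a temporal network with one marked time point, its *center*. The page *offers* the graphs $U(I)$ for all of its intervals $I$ that contain the center. A *menu* is a nonempty list of pages together with a *color* in $[g]$. It offers everything that its pages offer.

An *expression* is a binary tree whose leaves are menus and whose inner nodes are labeled $+$ or $\min$. A *selection* is a set of leaves obtained by descending from the root into both children of each $+$ node and one child of each $\min$ node. We require every selection to contain every color.

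Given graphs $Y_1,\dots,Y_g$, a menu of color $c$ evaluates to the least distance from $Y_c$ to one of its offers. The expression then evaluates to the least total value of a selection.

**Problem 2** Given an expression $\mathcal F$, find its minimum value $\operatorname{val}(\mathcal F)$ over all $Y_1,\dots,Y_g$.

**Lemma 1** *Fix $g\ge1$. Let $\mathcal F$ have $s$ leaves, and suppose that its pages have total size $S$, with $S_1$ centers and $S_2$ other time points. Let $B\ge1$ be an integer. In time $(sB)^{O(1)}(S+S_1S_2)$, up to logarithmic factors, we can construct a network $H$ and positive integers $k,T$ such that:*

- *if $\operatorname{val}(\mathcal F)\le B$, then $p(H,k,g+2)=T\operatorname{val}(\mathcal F)$;*
- *otherwise $p(H,k,g+2)>TB$.*

The proof is in the Appendix.

### 4.2 Perfect summaries

A single summary can store two independent numbers, one for each endpoint of an interval.

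*Proof of Proposition 1* Let $g=h-2$, and let $\varphi$ be a shallow formula. Add dummy variables and split the variables into $2g$ groups of size $\lceil v/2g\rceil$. Number the assignments of each group by $[q]$, where $q=2^{\lceil v/2g\rceil}$. Color $c$ will store groups $2c-1$ and $2c$.

Using $2q$ distinct edges, define
$$G(a,b)=\{e_1,\dots,e_a\}\cup\{f_1,\dots,f_b\}.$$
For nonempty $A,A'\subseteq[q]$ there is a page of size $O(q)$ that offers exactly the graphs $G(a,b)$ with $(a,b)\in A\times A'$. Its center is $G(\min A,\min A')$. Each successive time point to the left adds the edges $e_i$ up to the next member of $A$. The time points to the right do the same for the edges $f_i$ and the set $A'$.

Replace each literal of $\varphi$ by a one-page menu of the color that stores its variable. For the group of that variable, allow the assignments that make the literal true. For the other group of the color, allow all of $[q]$. Replace AND by $+$ and OR by $\min$. Finally, add to the whole expression one menu of each color with $A=A'=[q]$.

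The added menus evaluate to zero exactly when each $Y_c$ has the form $G(a,b)$, that is, when the graphs encode an assignment. The rest of the expression then evaluates to zero exactly when this assignment satisfies $\varphi$.

Here $s,S_1\le2^{o(v)}$ and $S,S_2\le q2^{o(v)}$. Lemma 1 with $B=1$ gives a network of size at most $2^{v/2g+o(v)}$ whose optimal score is zero if and only if $\varphi$ is satisfiable. An $O(N^{2g-\delta})$-time algorithm would thus contradict Hypothesis 1. □

### 4.3 Accurate summaries

If errors are allowed, a summary can store more than two numbers, as the majority of several nearly independent graphs. The difficulty is that a solution may now pay for a few wrong answers. We therefore need tests that an unsatisfying assignment almost always fails.

Consider a rooted tree whose inner nodes are *prover nodes* or *random nodes*, and whose leaves are called *tests*. A *strategy* descends into one child of each prover node and all children of each random node. The next lemma is a form of the standard interactive proof for formula evaluation (Lund et al. 1992; Goldwasser et al. 2015).

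**Lemma 2** *Let $\varphi$ be shallow, and let $\mathbb F$ be a field of characteristic 2 with $v\le|\mathbb F|<2v$. In time $2^{o(v)}$ we can build such a tree in which every strategy reaches the same number $Q$ of tests. Each test is an equation $\lambda(x)=y$, where $\lambda:\mathbb F_2^v\to\mathbb F$ is $\mathbb F_2$-linear. Moreover:*

1. *if $\varphi(x)=1$, then $x$ passes all tests of some strategy;*
2. *if $\varphi(x)=0$, then $x$ passes at most $O(v^{-1/3})Q$ tests of any strategy.*

*Proof* By duplicating subformulas, make $\varphi$ a complete binary tree of depth $D=O(v^{1/3})$ with one gate type on each level. For an assignment $x$, let $f_j:\mathbb F^j\to\mathbb F$ be the multilinear extension of the values at depth $j$. Then
$$f_{j-1}(\zeta)=\sum_{z\in\{0,1\}^{j-1}}\mathrm{eq}(\zeta,z)\,\big(f_j(z,0)\circ f_j(z,1)\big).$$
Here $\mathrm{eq}$ is the multilinear extension of equality, and $a\circ b$ is $ab$ or $a+b+ab$, according to the gate type.

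The prover starts by claiming $f_0=1$. A claim about $f_{j-1}(\zeta)$ is reduced to a claim about $f_j$ in $j$ rounds.

Each of the first $j-1$ rounds removes one summation variable. The prover sends a polynomial of degree at most 3, claimed to be the sum over the later variables. Its values at 0 and 1 must add up to the currently claimed value. The variable is then set to a random element of $\mathbb F$, and the value of the polynomial there is the new claim.

This leaves a claim about the summand at a point $\zeta'$. In the last round the prover sends a linear polynomial, claimed to be $f_j(\zeta',\cdot)$. It must be consistent with that claim, and it is again evaluated at a random element.

There are at most $D^2$ rounds, and none of the consistency checks depends on $x$. If $\varphi(x)=1$, truthful messages pass all checks and keep the claim true. If a claim is false, any consistent message differs from the true polynomial. The next claim is then true with probability at most $3/|\mathbb F|$. The total error is at most $3D^2/|\mathbb F|=O(v^{-1/3})$.

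The final claim concerns a value of $f_D$, which is an affine function of $x$. This claim is the test. If a consistency check has failed, the test is $0=1$ instead. The tree of all transcripts has size $|\mathbb F|^{O(D^2)}=2^{o(v)}$. □

*Proof of Proposition 2* Choose an integer $t>r$ and a real $\eta>0$ such that
$$t-\psi(r)-t\eta>\rho\,(t-b_t).\tag{1}$$
Set $g=h-2$, $L=gt$ and $K=\lfloor rg\rfloor+1$, so that $rg<K\le L$. Divide the *positions* $[L]$ into $g$ colors with $t$ positions each. Fix an integer $\Lambda\ge t$ with $\eta\Lambda>\sqrt\Lambda+1$. All these numbers are constants. Let $\varphi$ be a shallow formula with $v$ large.

*Step (i): Shares.* Fix a finite field $\mathbb F_0$ of characteristic 2 with at least $L$ elements, and choose $L$ distinct points in it. Pad an assignment $x$ with zeros and read it as the coefficients of $u=\lceil v/(K\log_2|\mathbb F_0|)\rceil$ polynomials of degree below $K$. The *share* $a_i(x)\in\mathcal A=\mathbb F_0^u$ lists their values at the $i$th point. Note that $|\mathcal A|=O(2^{v/K})$.

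For every $K$-element set $I\subseteq[L]$, interpolation gives $\mathbb F_2$-linear maps $D_{I,i}:\mathcal A\to\mathbb F_2^v$ such that
$$x=\sum_{i\in I}D_{I,i}\,a_i(x).$$
For arbitrary elements $(a_i)_{i\in I}$ of $\mathcal A$, we call $\sum_{i\in I}D_{I,i}a_i$ their *decoding*.

*Step (ii): Nearly independent graphs.* We use a standard hashing construction (cf. Naor and Naor 1993). Give each pair $(i,a)\in[L]\times\mathcal A$ its own polynomial $\pi_{i,a}$ over $\mathbb F_2$ of degree below $2v$. Let $\mathbb F_1$ be a field of characteristic 2 and size $\Theta(v^2)$.

A *coordinate* is a pair $(\xi,f)$, where $\xi\in\mathbb F_1$ and $f$ is a polynomial over $\mathbb F_1$ of degree below $\Lambda$. There are $M=v^{O(1)}$ coordinates. Define $X_{i,a}\in\{\pm1\}^M$ by letting the first bit of $f(\pi_{i,a}(\xi))$ determine its sign at $(\xi,f)$.

We identify a sign vector with the set of its positive coordinates. Thus $d(X,Y)=M(1-\langle X,Y\rangle)/2$, where the inner product is averaged over the coordinates.

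Take $s\le\Lambda$ distinct pairs $(i,a)$ and a random coordinate. With probability $1-o(1)$, the values $\pi_{i,a}(\xi)$ are distinct. For every such $\xi$, the $s$ signs are independent and uniform. Consequently
$$\max_{Y\in\{\pm1\}^M}\sum\langle X_{i,a},Y\rangle=\mathbb E\Big|\sum X_{i,a}\Big|=b_s\pm o(1),\tag{2}$$
where both sums range over the $s$ pairs.

*Step (iii): The expression.* Take the tree of Lemma 2. Turn its prover nodes into minima and its random nodes into sums.

Consider a test $\lambda(x)=y$. The *view* of $a\in\mathcal A$ at position $i$ is the tuple $(\lambda(D_{I,i}a))_{I\ni i}$. An *option* is a tuple $(w_1,\dots,w_L)$, where each $w_i$ is the view of some element at position $i$, such that
$$\sum_{i\in I}w_i[I]=y\quad\text{for every $K$-element set }I.$$
A test has at most $|\mathbb F|^{O(1)}$ options. Replace the test by
$$\min_{\text{options }w}\ \sum_{i=1}^L\ \mathrm{menu}\{X_{i,a}: a\text{ has view }w_i\text{ at position }i\}.$$
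Each graph in this menu is a page with a single time point, and the menu has the color of position $i$. Linearity gives two facts.

- (a) If $x$ passes the test, then the views of its shares form an option.
- (b) If we take one offer from each of $K$ menus of the same option, then the decoding of the corresponding elements passes the test.

Treat an empty minimum as $\infty$, and remove such terms using $\infty+E=\infty$ and $\min(\infty,E)=E$. If the whole expression becomes $\infty$, then $\varphi$ is unsatisfiable, by (a) and Lemma 2. Otherwise write the expression with binary nodes and call it $\mathcal F$. Each of its selections consists of a strategy and one option for each of the $Q$ tests reached.

*Step (iv): Satisfiable formulas.* Let $\varphi(x)=1$. Let $Y_c$ be a coordinatewise majority of the $t$ vectors $X_{i,a_i(x)}$ of color $c$. Use a strategy whose tests $x$ passes, and the options given by (a). By (2),
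$$\operatorname{val}(\mathcal F)\le\tfrac12QgM\,(t-b_t+o(1)).\tag{3}$$

*Step (v): Unsatisfiable formulas.* Fix any $Y_1,\dots,Y_g$. Edges outside the $M$ coordinates only increase the value, so we may assume that these graphs are sign vectors. Call a pair $(i,a)$ *heavy* if $\langle X_{i,a},Y_c\rangle>\eta$, where $c$ is the color of $i$.

By (2) and $b_\Lambda\le\sqrt\Lambda$, each color has fewer than $\Lambda$ heavy pairs. Hence at most $\binom LK\Lambda^K=O(1)$ assignments are decodings of heavy pairs at $K$ distinct positions. None of them satisfies $\varphi$.

Now fix any selection and one offer from each of its menus. By Lemma 2, all but $o(Q)$ of its tests are failed by every one of these assignments. At such a test, (b) shows that at most $K-1\le rg$ of the chosen offers are heavy.

Suppose that $s_c$ of these heavy offers have color $c$. By (2) and the concavity of $\psi$, the inner products of the $L$ offers with their graphs $Y_c$ sum to at most
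$$\sum_c b_{s_c}+L\eta+o(1)\le g\,\big(\psi(r)+t\eta+o(1)\big).$$
Therefore
$$\operatorname{val}(\mathcal F)\ge\tfrac12QgM\,\big(t-\psi(r)-t\eta-o(1)\big).\tag{4}$$

*Step (vi): Running time.* By (1), the bound (4) exceeds $\rho$ times the bound (3) for large $v$. Apply Lemma 1 with $B=QLM\ge\operatorname{val}(\mathcal F)$. We have $s,B\le2^{o(v)}$, $S\le2^{v/K+o(v)}$ and $S_2=0$, so the network is built in time $2^{v/K+o(v)}$.

A factor-$\rho$ approximation for this network decides whether $\varphi$ is satisfiable. If it takes time $O(N^{rg})$, the total time is $2^{(rg/K)v+o(v)}$. Since $rg<K$, this contradicts Hypothesis 1. □

## 5 Improving the approximation algorithm

We will build each summary as the majority of a few intervals. Naming $r$ arbitrary intervals takes $n^{2r}$ trials. However, intervals that share a summary have similar edge sets, and we show that such intervals are cheaper to name.

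### 5.1 Counting close pairs of intervals

Let $\Delta$ and $\kappa$ be positive integers. A family $\mathcal N$ of intervals is *$\Delta$-separated* if $d(U(I),U(I'))\ge\Delta$ for all distinct $I,I'\in\mathcal N$. Two members are *neighbors* if this distance is at most $\kappa\Delta$. The *degree* of a member is its number of neighbors, including itself.

**Lemma 3** *Let $n\ge2$. In a $\Delta$-separated family, every degree is at most $(2\kappa+1)n$, and the sum of the degrees is $O(\kappa^3n^2\log^2n)$.*

*Proof* If one member contains another, the sizes of their edge sets differ by at least $\Delta$. This gives the following fact for every graph $G$ and integer $J\ge1$:

$(*)$ A chain of nested members has at most $2J+1$ members within distance $J\Delta$ of $G$.

Members with the same left endpoint form a chain, so $(*)$ gives the bound on a single degree. To bound the sum, set $J=2\kappa$.

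*Step (i): Pivots.* The *pivot* of an interval is its unique element divisible by the highest power of two. If that power is $2^e$, the interval has *level* $e$, and it contains no other multiple of $2^e$. Thus the level and either endpoint determine the pivot. At level $e$ there are at most $n/2^e$ pivots and at most $n2^e$ intervals.

For a time point $a$, let $\mathcal S(a)$ consist of the intervals of the form $[a,\nu]$ or $[\nu,a-1]$ whose pivot is $\nu$. Then $|\mathcal S(a)|=O(\log n)$.

*Step (ii): Special members.* Fix a time point $\mu$ and an interval $\sigma\subseteq[1,\mu-1]$. The *return time* of an edge is its first occurrence at or after $\mu$, or $\infty$ if there is none. List the edges whose last occurrence before $\mu$ lies in $\sigma$, in order of decreasing return time.

Let $\mathcal T(\sigma,\mu)$ be the set of finite return times found at the list positions that are multiples of $\lceil\Delta/8\rceil$ and are at most $J\Delta$. This set has at most $8J$ elements.

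Call a member $[a,b]$ with pivot $\mu$ *special* if $d(U[a,b],U[a,\beta])\le J\Delta$ for some $\beta\in\mathcal T(\sigma,\mu)$, where $\sigma\in\mathcal S(a)$ ends before $\mu$. Counting the choices of $a,\mu,\sigma,\beta$ and applying $(*)$ shows that there are $O(J^2n\log^2n)$ special members.

*Step (iii): Long antichains contain special members.* Let $q=2J+2$. Suppose that members $I_1,\dots,I_q$ have a common pivot $\mu$, are pairwise within distance $J\Delta$, and are pairwise not nested. We show that one of them is special.

Write $I_i=[a_i,b_i]$ and $U_i=U(I_i)$, in the order
$$a_1<\dots<a_q\le\mu\le b_1<\dots<b_q.$$
For $i<j<l$ we have $I_j\subseteq I_i\cup I_l$. So every $U_i$ lies in $U_1\cup U_q$, and the indices at which a given edge is absent are consecutive.

Let $G_i=(U_1\cap U_q)\setminus U_i$. Along the sequence, an edge of $U_1\triangle U_q$ changes membership once. An edge of $U_1\cap U_q$ changes at most twice, and only if it lies in some $G_i$. Hence
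$$(2J+1)\Delta\le\sum_{i<q}d(U_i,U_{i+1})\le J\Delta+2\sum_{1<i<q}|G_i|.$$
It follows that $|G_i|>\Delta/4$ for some $1<i<q$.

Every edge of $G_i$ has its last occurrence before $\mu$ in $[a_1,a_i-1]$, and its return time in $(b_i,b_q]$. Let $\nu$ be the pivot of $[a_1,a_i-1]$. One of the intervals $[a_1,\nu]\in\mathcal S(a_1)$ and $[\nu,a_i-1]\in\mathcal S(a_i)$ contains the last occurrences of at least $\lceil\Delta/8\rceil$ of these edges. Call it $\sigma$, and let $j\in\{1,i\}$ be the corresponding index.

Consider the list for $(\sigma,\mu)$. Its edges with return time above $b_i$ lie in $U_1\setminus U_i$, so they form an initial part of length at most $J\Delta$. Within this part, the edges with return time at most $b_q$ occupy at least $\lceil\Delta/8\rceil$ consecutive positions. Thus $\mathcal T(\sigma,\mu)$ contains some $\beta\in(b_i,b_q]$. Now
$$U_j\subseteq U[a_j,\beta]\subseteq U_j\cup U_q.$$
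So $d(U_j,U[a_j,\beta])\le J\Delta$, and $I_j$ is special.

*Step (iv): Counting.* By Step (ii) and the degree bound, $O(\kappa^3n^2\log^2n)$ pairs of neighbors involve a special member.

Next, fix a member and a pivot $\mu$. The non-special neighbors of this member with pivot $\mu$ are pairwise within distance $J\Delta$. By $(*)$ and Step (iii), their chains and antichains have at most $2J+1$ elements. By Dilworth's theorem there are at most $(2J+1)^2$ of them.

To specify a pair of non-special neighbors with levels $e\le e'$, choose the first member, the pivot of the second, and then the second member. The number of such pairs is at most
$$\sum_{e\le e'}n2^e\cdot\frac n{2^{e'}}\cdot(2J+1)^2=O(\kappa^2n^2\log n).\qquad\square$$

### 5.2 The algorithm

Ignore logarithmic factors for a moment. By Lemma 3, there are at most $n^2/d$ members of degree about $d$. There are at most $n^2d$ ways to choose such a member and two of its neighbors. So if two summaries have similar degrees, we can use one sample for the first and three for the second, at a total cost of $n^4$. Algorithm 1 balances the summaries in this way.

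**Algorithm 1** (parameters $r=r_0+2\theta$ and $0<\eta<1$)

1. Set $\kappa=\lceil4/\eta^2\rceil+2$ and $d_*=(2\kappa+1)n$.
2. For each power of two $1\le\Delta\le N$, greedily build a maximal $\Delta$-separated family $\mathcal N_\Delta$.
3. Enumerate all *profiles* $(\Delta_c,d_c,r_c)_{c\in[h]}$. Here $1\le\Delta_c\le N$ and $1\le d_c\le d_*$ are powers of two, $r_c\in\{r_0,r_0+2\}$, and
$$\prod_c d_c^{\,r_c-r}\le d_*^2.\tag{5}$$
4. For each profile, try every way of choosing, for all $c$, an *anchor* in $\mathcal N_{\Delta_c}$ with degree in $[d_c,2d_c)$, together with $r_c-1$ of its neighbors. Repetitions are allowed. Let $C_c$ be the majority of these $r_c$ edge sets.
5. Run the dynamic program for each tuple $(C_1,\dots,C_h)$, and return the best solution.

*Proof of Proposition 3* We first bound the running time. There are $O(\log^2N)^h$ profiles. By Lemma 3, condition (5) and $r\ge2$, each profile produces at most
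$$\prod_c\frac{O(n^2\log^2N)}{d_c}(2d_c)^{r_c-1}\le O(n^2\log^2N)^h\,d_*^{(r-2)h+2}$$
tuples. This gives the stated time. For the approximation guarantee, we describe a random tuple that is always enumerated and has small expected score.

*Step (i): One summary.* Take an optimal solution and group its segments by their summaries. If a group is empty, give it one dummy interval, which contributes zero cost.

Consider one group. Let $Z$ be the majority of its edge sets, which is an optimal summary for it. Let $z_e\le1/2$ be the fraction of its segments that disagree with $Z$ on edge $e$. The average distance to $Z$ is $D=\sum_ez_e$, and the average distance to any graph $Y$ is
$$D+\sum_{e\in Y\triangle Z}(1-2z_e).$$
Call the last sum the *excess* of $Y$. It is nonnegative. For odd $j$, the majority of $j$ independent uniform samples from the group has expected excess $\sum_e(1-2z_e)P_j(z_e)$.

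We sample only among the segments within distance $D/\eta$ of $Z$. By Markov's inequality, these form at least a $1-\eta$ fraction of the group. Since the excess is nonnegative, this restriction multiplies its expectation by at most $(1-\eta)^{-j}$.

Let $\Delta$ be the largest power of two that is at most $\max(1,\eta D)$. Replace each sample by a nearest member of $\mathcal N_\Delta$. By maximality, this moves the sample by at most $\Delta-1\le\eta D$. So it moves the majority by at most $j\eta D$. The new samples are pairwise neighbors, because their distances are at most $2D/\eta+2\Delta\le\kappa\Delta$.

*Step (ii): Balancing the summaries.* Draw $r_0+2$ samples in this way for each group $c$, and use the first as its anchor. Let $d_c$ be the degree of the anchor, rounded down to a power of two. Order the groups so that $d_1\ge\dots\ge d_h$.

We choose the numbers $r_c$ by systematic sampling. Draw $u$ uniformly from $[0,1)$, independently of the samples, and set
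$$r_c=r_0+2\big(\lfloor c\theta+u\rfloor-\lfloor(c-1)\theta+u\rfloor\big).$$
Keep the first $r_c$ samples of group $c$.

Every partial sum $\sum_{i\le c}(r_i-r)$ is at most 2. Summation by parts gives $\sum_c(r_c-r)\log d_c\le2\log d_1$. Hence (5) holds, and the algorithm tries this tuple.

*Step (iii): Expected score.* Conditioned on all the samples, each group has $r_c=r_0+2$ with probability exactly $\theta$. By Step (i) and the definition of $\rho^+$, the expected average distance in a group is at most
$$D\Big(1+(1-\eta)^{-(r+2)}\big(\rho^+(r)-1\big)+(r+2)\eta\Big).$$
For a sufficiently small constant $\eta$, this is at most $\rho D$. Summing over the groups, with their sizes as weights, shows that some enumerated tuple has score at most $\rho\,p(H,k,h)$ on the optimal segmentation. The dynamic program does at least as well. □

## 6 Comparing the bounds

*Proof of Corollary 1* Proposition 1 gives $\alpha(\rho)\ge2$ for all $\rho$. Proposition 2 gives $\alpha(\rho)\ge r$ for $\rho<\rho^-(r)$, and Proposition 3 gives $\alpha(\rho)\le r$ for $\rho>\rho^+(r)$.

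For the first claim, substitute $P_1(z)=z$ and $P_3(z)=3z^2-2z^3$ to get
$$\rho^+(2)=1+\max_{0\le z\le1/2}\tfrac12(1+z-8z^2+4z^3)<1.517.$$
The maximum is attained at $z=(4-\sqrt{13})/6$.

For the second claim, take $t=5$. For $2\le r\le3$ this gives $\rho^-(r)\ge(34-2r)/25$. So every $\rho<6/5$ is below $\rho^-(r)$ for some $r>2$.

For the third claim, use $b_s\sim\sqrt{2s/\pi}$ and $t=\lceil4r\rceil$ to obtain
$$\rho^-(r)\ge1+\frac{1-o(1)}{\sqrt{8\pi r}}.$$
To bound $\rho^+$, write $1-2z=u/\sqrt j$ and consider $\sqrt j\,(1-2z)P_j(z)/z$. The Chernoff bound $P_j(z)\le(4z(1-z))^{j/2}$ shows that this quantity is at most $4ue^{-u^2/4}$ for $j\ge4$. By the Berry–Esseen theorem, it tends to $2u\Phi(-u)$ uniformly for bounded $u$, where $\Phi$ is the standard normal distribution function.

Since $\max_{u\ge0}2u\Phi(-u)=0.3399\ldots$, we have $\rho^+(r)\le1+0.34/\sqrt r$ for large $r$. The claim follows from $1/(8\pi)>0.039$ and $0.34^2<0.116$. □

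Table 1 gives the bounds for small exponents.

**Table 1** Approximation factors in time $N^{rh+O(1)}$

| $r$ | Achievable | Needs a larger coefficient, under Hypothesis 1 |
|---|---|---|
| 2 | 1.517 | below 1.200 (from $t=5$) |
| 3 | 1.316 | below 1.146 (from $t=9$) |
| 5 | 1.218 | below 1.107 (from $t=17$) |

## 7 Concluding remarks

Under Hypothesis 1, the exponent of the algorithm of Kostakis et al. is optimal up to an additive constant, whatever approximation factor one is willing to accept. The same coefficient of $h$ suffices for factor 1.52, but not for any factor below 1.2.

We have not located the factor between these two values at which the coefficient starts to grow. The additive constant in the exponent and the exact leading constant of $\alpha(1+\epsilon)$ also remain open. Our reductions spend two summaries on controlling the segmentation, so they say nothing about $h\le2$.

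## Appendix: Proof of Lemma 1

Let $h=g+2$. We first turn selections into paths in a directed graph. We then use the required number of segments to force a segmentation to follow a path.

**The directed graph** A leaf becomes a single arc that carries its menu. A $+$ node becomes a series composition, and a $\min$ node becomes a parallel composition. Before each parallel composition, extend the shorter part by *idle* arcs, which carry no menu, so that both parts have the same number of layers. The result has $A\le s^2$ arcs, and its source-to-sink paths correspond to the selections.

In a parallel composition, place the vertices and arcs of the first part before those of the second, within each layer. Number the vertices $0,\dots,W$ layer by layer, so that $W\le A$, and list the arcs layer by layer. By induction, both the tails and the heads are nondecreasing along this list. This is the queue layout of a leveled planar graph (Heath and Rosenberg 1992).

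Set
$$T=hA(3W+2h)+1,\qquad k=3WT+1.$$
Join $T$ *copies* of the graph in series, and let $e_1,e_2,\dots$ be all their arcs in order. An arc from $a$ to $b$ *covers* the *steps* $a+1,\dots,b$, and its *span* is $b-a$. Each copy has its own $W$ steps.

**The timeline** Each arc $e_i$ contributes a time point $\sigma_i$, called a *separator*, followed by a *block*. One more separator ends the timeline.

If $e_i$ carries a menu, its block starts with the pages of that menu, with one *divider* time point between consecutive pages. The block ends with $3\operatorname{span}(e_i)-2$ time points called *fillers*. The block of an idle arc consists of $3\operatorname{span}(e_i)-1$ fillers.

**The edges** We call the edges that occur in the pages *data edges*. A *marker* is a set of $TB+1$ new edges that always occur together. We use one marker for each color, one for each step, and one filler marker. In addition, each divider and each non-center time point of a page in the timeline has a private marker. The time points contain the following edges.

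- A non-center time point of a page has its data edges and its private marker.
- A center has its data edges, the marker of its menu's color, and the private markers of all non-center page time points in the network.
- A divider has only its private marker.
- A filler has all data edges and all markers other than the step markers.
- The separator $\sigma_i$ has all edges except the markers of the steps covered by both $e_{i-1}$ and $e_i$. The first and last separators have all edges.

There are $s^{O(1)}$ fillers and separators, each of size at most $(sB)^{O(1)}S$. The remaining time points have total size at most $(sB)^{O(1)}(S+S_1S_2)$. This gives the claimed construction time.

Since tails and heads are nondecreasing, a step covered by both $e_i$ and $e_j$ is covered by every arc between them. Hence, for $i<j$:

$(\dagger)$ A segment whose separators are exactly $\sigma_{i+1},\dots,\sigma_j$ contains all edges, except for the markers of the steps covered by both $e_i$ and $e_j$.

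*Step (i): $p(H,k,h)\le T\operatorname{val}(\mathcal F)$.* Take optimal graphs $Y_c$, an optimal path, and a best offer from each menu on that path. Use them in every copy.

In each block on the path, make the interval of the chosen offer a segment, and give each filler a segment of its own. The part of the menu after the chosen interval joins the first filler. Each remaining maximal interval of the timeline becomes one segment.

Each path arc accounts for three times its span in segments, including the segment that precedes it. With the final segment, the total is $k$.

Consecutive path arcs cover no common step. By $(\dagger)$, every segment with a separator therefore contains all edges. Every segment built around a filler has exactly the edges of a filler. Two summaries serve these segments at no cost. For color $c$, use $Y_c$ together with the markers of a center of that color. The score is at most $T\operatorname{val}(\mathcal F)$.

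It remains to show that any solution of score at most $TB$ has score at least $T\operatorname{val}(\mathcal F)$. Fix such a solution, and assign each segment to a nearest summary.

*Step (ii): Signatures.* The *signature* of a segment is its set of markers. Two segments with different signatures are at distance more than $TB$, so they cannot share a summary. Hence at most $h$ signatures occur.

There are $h$ *regular* signatures:

- the full set of markers;
- the signature of a segment that has a filler but no separator;
- for each color, the signature of a segment that lies within a page of that color and contains its center.

We call segments of the last two kinds *filler segments* and *offer segments*.

All other segments are *irregular*, and they are of two types. The first type lies within a menu, and either contains a divider or misses the center of its page. Its private markers make its signature unique among the segments.

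The second type contains a separator and misses some step marker. The first separator of each copy has all edges, as does the final separator. So such a segment lies within one copy, and its missing markers identify that copy.

Call a copy *clean* if it contains no irregular segment. Each irregular signature occurs in only one copy, so all but at most $h$ copies are clean.

*Step (iii): Counting segments.* Call $e_i$ *open* if $\sigma_i$ and $\sigma_{i+1}$ lie in different segments. The *yield* of an open arc is one plus the number of segments contained in its block. The number of segments that contain a separator is one plus the number of open arcs. So the yields of all open arcs sum to $k-1=3WT$.

Two offer segments in one block lie in different pages, so there is an irregular segment between them. A block therefore contains at most $h$ irregular segments and at most $h+1$ offer segments. It also contains at most one filler segment per filler. Hence any copy has total yield at most $A(3W+2h)$.

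In a clean copy, a block has at most one offer segment, so an open arc yields at most three times its span. By $(\dagger)$, consecutive open arcs of the copy cover disjoint sets of steps. Their spans thus sum to at most $W$, and the copy yields at most $3W$.

Equality requires all of the following:

- the open arcs form a source-to-sink path of the copy;
- every menu on this path contains an offer segment;
- every filler on this path lies in a filler segment of its own.

Every path contains every color, and the first segment of the timeline has the full signature. So if any clean copy attains equality, then all $h$ regular signatures occur.

*Step (iv): Every copy is clean.* Suppose that an irregular signature occurs. Then some regular signature does not occur, so every clean copy yields at most $3W-1$. The total yield is at most
$$(3W-1)T+hA(3W+2h)<3WT,$$
which is a contradiction.

*Step (v): The score.* All copies are clean, so each must yield exactly $3W$. All $h$ regular signatures therefore occur, and each is served by exactly one summary. Let $Y_c$ be the set of data edges in the summary that serves color $c$.

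In each copy, the offer segments supply one offer from every menu of some selection. Their cost on the data edges alone is at least the value of $\mathcal F$ at $(Y_1,\dots,Y_g)$. The score is therefore at least $T\operatorname{val}(\mathcal F)$. Together with Step (i), this proves both claims of the lemma. □
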